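\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage[compress]{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\title{\LARGE\bf
Learning and Tracking the Optimal Scenario Sample Size\\ at Nearly Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Xsf}{\mathsf{X}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\oneb}{\boldsymbol{1}}
\newcommand{\BetaLaw}{\mathrm{Beta}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
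\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
In repetitive scenario design, one seeks the smallest sample size $N_\star$ whose solution has risk at most $\epsilon$ with confidence $\beta$.
Berger and Jungers showed how to learn it for time-invariant programs of fixed complexity.
We treat programs whose confidence may be non-monotone in the sample size and may drift by a known amount $\nu$ per step, for $\epsilon\leq1/2$.
We first prove two regularity theorems.
For every convex program on a compact domain in $d$ variables, degenerate or not, the solution with $N\geq d$ scenarios is distributed as a fixed randomized function of a $\BetaLaw(d,N-d+1)$ variable.
For every non-degenerate program, convex or not, the confidence has a bounded analytic interpolation on windows of about $\sqrt{N/\epsilon}$ sample sizes.
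We deduce an algorithm that observes only whether each risk exceeded $\epsilon$.
With high probability, it never uses more than the current $N_\star$, and its confidence falls short of $\beta$ by $\tilde O(\theta^{1/4}T^{-1/2}+\theta^{1/6}\nu^{1/3})$ on average over $T$ steps.
Here $\theta\geq1$ bounds $\epsilon N_\star$ for non-degenerate programs, and $\theta=d$ for convex programs with sample sizes restricted to $N\geq d$.
For arbitrary exactly solved programs with a known bound $\theta$ on $\epsilon N_\star$, and up to $1/\epsilon$ extra scenarios, the rate is $\tilde O((\theta/T)^{1/3}+(\theta\nu)^{1/4})$.
For small $\epsilon$, large $\theta$ and $T\leq e^{\theta/200}$, all three rates are optimal up to logarithms among rules that observe past risks.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

This paper studies how fast the right number of scenarios can be learned when a scenario design task is carried out repeatedly.
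Scenario design replaces a random constraint by $N$ independent samples of it and optimizes subject to those~\cite{calafiore2006,campi2008,calafiore2010}.
The \emph{risk} of the solution is the probability that it violates a new sample.
The \emph{confidence} $C(N)$ is the probability that the risk is at most a tolerance $\epsilon$.
Large samples make the program expensive and its solution conservative.
One therefore wants the smallest size $N_\star$ for which $C(N)$ reaches a prescribed level $\beta$.

Berger and Jungers~\cite{berger2025} asked for an online algorithm that follows $N_\star$ when the program varies slowly.
They fit a Beta distribution to the observed risks and read $N_\star$ off the fitted model.
They prove convergence when the program is time-invariant and has fixed complexity, in which case the model is exact.
They also report an experiment in which the complexity is not fixed and the method misses its confidence target.
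Programs without fixed complexity and time-varying programs are left open.

Without the Beta model, it is unclear what a run with $N$ scenarios says about any other sample size.
The curve $C$ need not be monotone, and it can exceed $\beta$ on an isolated window (Example~\ref{exa:window}), so bisection and local search can miss $N_\star$.
Treating each size separately leaves $N_\star$ unknowns.

We show that the effective number of unknowns is much smaller.
For every convex program in $d$ variables, the Beta model remains exact as a \emph{latent} model (Theorem~\ref{thm:beta}).
For every non-degenerate program, $C$ is analytic on the scale $\sqrt{N/\epsilon}$, whatever the dimension.
The sizes up to $N_\star$ can thus be grouped into $\tilde O(\sqrt d)$ or $O(1+\sqrt{\epsilon N_\star})$ \emph{cells}, on each of which $C$ is a rapidly converging power series (Theorem~\ref{thm:cells}).
For a non-degenerate program with $\epsilon=10^{-3}$ and $N_\star=10^5$, there are at most $321$ cells.

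Our algorithm fits these series and uses the smallest size that the data have not ruled out (Section~\ref{sec:approach}).
Its average shortfall in confidence is given in Table~\ref{tab:rates} (Section~\ref{sec:theory}).
For small $\epsilon$, large $\theta$ and $T\leq e^{\theta/200}$, we prove matching lower bounds for all rules that observe past risks, even if they may use twice the optimal size (Section~\ref{sec:lower}).
In particular, degeneracy changes the exponents of the problem, but convexity restores them, with $d$ in place of $\epsilon N_\star$.

\begin{table}[t]
\centering
\caption{Average confidence deficit $\gamma$ over $T$ steps with drift $\nu$, up to logarithms.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
 & Programs & Rate $\gamma$ \\
\midrule
(i) & non-degenerate, $\epsilon N_\star\leq\theta$ & $\theta^{1/4}T^{-1/2}+\theta^{1/6}\nu^{1/3}$ \\
(ii) & convex, $d$ variables, $N\geq d$ & $d^{1/4}T^{-1/2}+d^{1/6}\nu^{1/3}$ \\
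(iii) & arbitrary, $\epsilon N_\star\leq\theta$ & $(\theta/T)^{1/3}+(\theta\nu)^{1/4}$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Comparison with the literature}

The risk of a convex program in $d$ variables is stochastically dominated by $\BetaLaw(d,N-d+1)$, with equality for fully-supported programs~\cite{campi2008}.
That result concerns one sample size at a time.
Theorem~\ref{thm:beta} implies it, and also relates the laws of the solution at all sizes $N\geq d$.
Our proof borrows the random perturbation of constraints from~\cite{campi2008}, and the completion of a support list to a fixed size from~\cite{calafiore2010,calafiore2026exact}.

For non-degenerate programs, the decomposition of the risk by complexity that we use is due to Campi and Garatti~\cite{campi2018,garatti2022}.
Calafiore~\cite{calafiore2026exact} expresses the exact law of the risk through the laws of the complexity at larger sample sizes.
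For degenerate programs, he obtains sharp tail bounds in which degeneracy costs at most one binomial term~\cite{calafiore2026foundations}.
The methods in~\cite{calafiore2017,garatti2023} call the solver several times in order to certify one decision.
To our knowledge, none of these works gives rates for learning or tracking $N_\star$.

Several tools come from other fields.
The proof of Theorem~\ref{thm:cells} uses analytic depoissonization~\cite{jacquet1998}, and its square-root scale parallels the influence bound for decision trees in~\cite{odonnell2007}.
Once the cells are available, the algorithm combines optimistic kernel regression~\cite{srinivas2010,abbasi2011} with restarts~\cite{besbes2014}.
The testing argument in the lower bounds is standard for bandits~\cite{auer2002,kleinberg2004}.
What is new there is the construction of scenario programs that realize the hard instances.

Like~\cite{berger2025}, we rely on an evaluation of the risk after each step.
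We only need to know whether it exceeded $\epsilon$.

\paragraph*{Notation}
We write $\N=\{0,1,\ldots\}$, $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$.
The Euclidean norm, also on $\ell^2$, is $\lVert\cdot\rVert$, and $\lVert v\rVert_G^2=\langle v,Gv\rangle$.
Logarithms are natural, and $\tilde O$ hides logarithmic factors.
Spaces are standard Borel and maps are measurable.

\section{PROBLEM STATEMENT}\label{sec:problem}

A \emph{scenario program} $\Pi$ has the form
\[
\min_{x\in\Xsf}\;J(x)\quad\text{s.t.}\quad g_i(x)\leq0\quad\forall\,i\in[N],
\]
where $g_1,g_2,\ldots$ are i.i.d.\ with law $\Prob$.
Ties are broken by a fixed total order.
We assume that the solution $X_N=\Alg(g_{[N]})$ exists almost surely for all $N\in\N$.
Here $g_I$ is the sublist indexed by $I$.
For $I\subseteq[N]$,
\begin{equation}\label{eq:consistent}
\Alg(g_I)=X_N\iff\Alg(g_I)\text{ satisfies }g_1,\ldots,g_N.
\end{equation}
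Fix $\epsilon\in(0,\frac12]$ and $\beta\in(0,1)$.
The risk and the \emph{confidence curve} are
\[
V(x)=\Prob[g(x)>0],\qquad C(N)=\Prob[V(X_N)\leq\epsilon].
\]

\begin{definition}
A \emph{support list} is an inclusion-minimal $I\subseteq[N]$ with $\Alg(g_I)=X_N$.
The program is \emph{non-degenerate} if for every $N$ the support list is almost surely unique.
\end{definition}

This class contains the fixed-complexity programs~\cite{berger2025}.
It involves neither convexity nor a bound on the size of the support list.

\begin{definition}
The program is \emph{convex in $d$ variables} if $\Xsf\subseteq\R^d$ is compact and convex, $J$ is continuous and convex, each set $\Xsf_g=\{x\in\Xsf:g(x)\leq0\}$ is closed and convex, and ties are broken by least norm.
\end{definition}

Sample sizes are chosen in an infinite set $\calS\subseteq\N$.
Unless stated otherwise, $\calS=\N$, except that $\calS=\N_{\geq d}$ in the results for convex programs.

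At step $t=1,2,\ldots$, the designer chooses $N_t\in\calS$ and solves a program $\Pi_t$ with $N_t$ fresh scenarios.
The program $\Pi_t$, including its distribution, may depend on everything that happened before step $t$.
Let $C_t$ be its confidence curve, and let
\[
N_\star(t)=\min\,\{N\in\calS:C_t(N)\geq\beta\},
\]
which we assume finite.
The sequence has \emph{drift at most $\nu$} if $\lvert C_{t+1}(N)-C_t(N)\rvert\leq\nu$ for all $t$ and all $N\in\calS$.
We measure the loss of reliability by the \emph{confidence deficit}
\[
D_T=\sum_{t=1}^T\big(\beta-C_t(N_t)\big)_+ .
\]
By the Azuma--Hoeffding inequality, with probability at least $1-\delta$, the tolerance $\epsilon$ is exceeded in at most $(1-\beta)T+D_T+\sqrt{(T/2)\log(1/\delta)}$ of the first $T$ steps.
The following is a quantitative form of~\cite[Problem~1]{berger2025}.

\begin{problem}\label{prob:main}
Given a drift bound $\nu\geq0$, choose $N_t$ from past risks so that, with high probability, $N_t\leq N_\star(t)$ at every step and $D_T$ is as small as possible.
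\end{problem}

The next example shows why a global search is needed.

\begin{example}\label{exa:window}
Let $c:\N\to[0,1]$ with $c(0)=0$.
A scenario is a uniform point of $[0,1]$.
Call a finite set $S\subseteq[0,\epsilon]$ \emph{approved} if $S\neq\emptyset$ and $(\max S/\epsilon)^{\lvert S\rvert}\leq c(\lvert S\rvert)$.
A decision is a pair $(S,S')$, where $S\subseteq[0,\epsilon]$ is finite and $S'$ is a finite subset of $(\epsilon,1]$.
If $S$ is approved, $S'=(\epsilon,1]$ is also allowed.
The decision satisfies exactly the scenarios in $S\cup S'$.
We prefer smaller $\lvert S\rvert$, then $S'=(\epsilon,1]$, then smaller $\lvert S'\rvert$.

In the solution, $S$ is the set of scenarios in $[0,\epsilon]$.
If $S$ is approved, it is the only support list and the risk is $\epsilon$.
Otherwise, the only support list is the whole sample and the risk is $1$.
The program is thus non-degenerate.
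Given $\lvert S\rvert\geq1$, the variable $(\max S/\epsilon)^{\lvert S\rvert}$ is uniform, so
\[
C(N)=\Exp[c(M)],\qquad M\sim\mathrm{Bin}(N,\epsilon).
\]
If $c$ is the indicator of an interval around $k$ whose length is a large multiple of $\sqrt k$, then $C$ exceeds $\beta$ only on a window of order $\sqrt k/\epsilon$ around $k/\epsilon$.\hfill$\triangleleft$
\end{example}

\section{PROPOSED APPROACH}\label{sec:approach}

We first describe how confidence curves can depend on $N$.
We then explain how to fit them and how to choose the next sample size.

\subsection{Shape of the confidence curve}

\begin{theorem}\label{thm:beta}
Let $d\geq1$.
Let $\Pi$ be convex in $d$ variables, or non-degenerate with support lists of size at most $d$.
There is a Markov kernel $Q$ from $[0,1]$ to $\Xsf$ such that, for all $N\geq d$ and all measurable $E\subseteq\Xsf$,
\begin{equation}\label{eq:latent}
\Prob[X_N\in E]=\Exp[Q(W_N,E)],
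\end{equation}
where $W_N\sim\BetaLaw(d,N-d+1)$.
Moreover, $Q(w,\cdot)$ is concentrated on $\{x:V(x)\leq w\}$ for almost every $w$.
\end{theorem}

The essential point is that $Q$ does not depend on $N$.
For instance, the total variation distance between the laws of $X_N$ and $X_{N'}$ is at most that between $W_N$ and $W_{N'}$.
Fully-supported programs, whose risk is distributed as $W_N$, are therefore the most sensitive to the sample size.
The theorem does not extend to all degenerate programs with support lists of size at most $d$, since the Beta tail bound that it implies can fail for them~\cite{calafiore2026foundations}.

\begin{definition}\label{def:cells}
A \emph{cell system} is a partition of $\calS$ into finite sets, called cells, together with a map $u:\calS\to[0,\frac12]$.
A curve $C$ is \emph{regular} for this system if, on each cell,
\[
C(N)=\sum_{i\geq0}c_i\,u(N)^i\quad\text{with}\quad\lVert c\rVert\leq22,
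\]
where the real sequence $c$ may depend on the cell.
We denote by $K(n)$ the number of cells that meet $[0,n]$.
\end{definition}

A positive function $h$ defines a cell system as follows.
If $a$ is the smallest size not yet covered, the next cell is $\calS\cap[a,a+h(a)]$, and on it $u(N)=(N-a)/(2h(a))$.

\begin{theorem}\label{thm:cells}
(i) Let $h(0)=1/(15\epsilon)$, and $h(a)=\frac1{15}\sqrt{a/\epsilon}$ for $a\geq1$.
The curve of every non-degenerate program is regular, and
\[
K(n)\leq1+32\sqrt{\epsilon n}.
\]
(ii) Let $\calS=\N_{\geq d}$ and $h(a)=\frac14\max\{\sqrt m,m/\sqrt d\}$, where $m=a-d+1$.
The curve of every convex program in $d$ variables is regular, and its optimal size satisfies
\[
K(N_\star)\leq\sqrt d\,\Big(10+5\log\frac1{\epsilon(1-\beta)}\Big).
\]
\end{theorem}

The two theorems are proved in Appendices~\ref{app:beta} and~\ref{app:cells}.
The cells depend only on $\epsilon$ in case (i), and only on $d$ in case (ii).

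\subsection{Data collection and fitting}

Let $Y_t=1$ if the solution of step $t$ has risk at most $\epsilon$, and $Y_t=0$ otherwise.
Time is divided into epochs, and each cell is fitted with its own data from the current epoch.

Let $\varphi(N)=(1,u(N),u(N)^2,\ldots)\in\ell^2$ and $\varphi_s=\varphi(N_s)$.
Consider a step $t$ in an epoch that started at step $\tau$, and a size $N$.
Let $\calD$ be the set of steps $s\in[\tau,t)$ for which $N_s$ is in the cell of $N$.
Given $\delta\in(0,1)$, put $\Lambda_t=\log(3t/\delta)$ and
\begin{align*}
G&=\textstyle I+\sum_{s\in\calD}\varphi_s\varphi_s^\top,\\
\mu_t(N)&=\textstyle\big\langle\varphi(N),G^{-1}\sum_{s\in\calD}Y_s\varphi_s\big\rangle,\\
\sigma_t(N)&=\lVert\varphi(N)\rVert_{G^{-1}},\\
b_t(N)&=\sigma_t(N)\big(25\Lambda_t+\nu(t-\tau)\sqrt{\lvert\calD\rvert}\big)+\nu(t-\tau).
\end{align*}
Thus $\mu_t$ is a ridge regression estimate of $C_t$, and $b_t$ is an error radius.
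Both reduce to linear algebra in dimension $\lvert\calD\rvert$, because $\langle\varphi(N),\varphi(N')\rangle=1/(1-u(N)u(N'))$.

\subsection{Update of the sample size}

Algo.~\ref{algo:main} maintains an upper bound $U_t$ on $C_t$ and uses the first size at which this bound reaches $\beta$.
Such a size exists, since $U_t\geq1$ on cells that were never visited.
No horizon and no upper bound on the sample size are required.

\begin{algorithm}
\caption{Sample Size Tracking}
\label{algo:main}
\DontPrintSemicolon
\KwData{$\epsilon$, $\beta$, $\delta$, $\nu$, and a cell system.}
$U_0\gets1$, $\tau\gets1$\;
\For{$t=1,2,\ldots$}{
  $U_t\gets\min\,\{U_{t-1}+\nu,\ \mu_t+b_t\}$\;
  $N_t\gets\min\,\{N\in\calS:U_t(N)\geq\beta\}$\;
  Solve $\Pi_t$ with $N_t$ scenarios and observe $Y_t$\;
  $k\gets$ number of cells meeting $\{N_\tau,\ldots,N_t\}$\;
  \lIf{$\nu^2(t-\tau+1)^3\geq k$}{$\tau\gets t+1$}
}
\end{algorithm}

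\section{ANALYSIS OF THE ALGORITHM}\label{sec:theory}

The deficit is controlled by the number of cells below the optimal size.

\begin{theorem}\label{thm:upper}
Assume that all curves $C_t$ are regular for the cell system and that the drift is at most $\nu$.
With probability at least $1-\delta$, Algo.~\ref{algo:main} satisfies $N_t\leq N_\star(t)$ for all $t$, and, for all $T$,
\begin{equation}\label{eq:upper}
D_T\leq160\,\Lambda_T^2\big(\sqrt{KT}+(K\nu)^{1/3}\,T\big),
\end{equation}
where $K=K(\max_{t\leq T}N_\star(t))$.
If $\nu=0$, then on the same event $N_t$ is nondecreasing and eventually equal to $N_\star$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
Together with Theorem~\ref{thm:cells}, it gives our answer to Problem~\ref{prob:main}.

\begin{corollary}\label{cor:rates}
Let $\Pi_1,\ldots,\Pi_T$ belong to one of the classes of Table~\ref{tab:rates}, with $\theta\geq1$ and drift at most $\nu$, and let $\gamma$ be its rate.
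The following holds with probability at least $1-\delta$, with absolute implied constants.

(i) For non-degenerate programs, Algo.~\ref{algo:main} achieves $N_t\leq N_\star(t)$ for all $t\leq T$ and $D_T=O(\Lambda_T^2\gamma T)$, without knowing $\theta$.

(ii) For convex programs with $\calS=\N_{\geq d}$, the same holds with an additional factor $\log^{1/2}\frac1{\epsilon(1-\beta)}$ in the bound on $D_T$.

(iii) For arbitrary programs, a version tuned with $\theta$ and $T$ achieves $N_t\leq N_\star(t)+\min\{1,\gamma\}/\epsilon$ for all $t\leq T$ and $D_T=O(\Lambda_T^2\gamma T)$.
\end{corollary}

\begin{proof}
For (i) and (ii), insert Theorem~\ref{thm:cells} in~\eqref{eq:upper}.

For (iii), if $\gamma\geq\beta$ take $N_t=0$.
Otherwise, let $\ell=1+\lfloor\gamma/\epsilon\rfloor$.
Run Algo.~\ref{algo:main} on $\ell\N$ with target $\beta-\gamma$, singleton cells and $u=0$.
Every curve is regular for this system.
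By~\eqref{eq:consistent}, a solution of risk at most $\epsilon$ survives one more scenario with probability at least $1-\epsilon$.
Hence
\[
C_t(N+1)\geq(1-\epsilon)\,C_t(N).
\]
The first multiple of $\ell$ that is at least $N_\star(t)$ therefore has confidence at least $\beta-\gamma$, and it is at most $N_\star(t)+\gamma/\epsilon$.
Theorem~\ref{thm:upper} applies with $K\leq3\theta/\gamma$.
Since $\theta/T\leq\gamma^3$ and $\theta\nu\leq\gamma^4$, the bound~\eqref{eq:upper} is $O(\Lambda_T^2\gamma T)$.
The lower target adds at most $\gamma T$.
\end{proof}

For a fixed non-degenerate program, $\tilde O((1+\sqrt{\epsilon N_\star})/\Delta^2)$ solver calls thus bring the average deficit below $\Delta$, and with high probability none of them uses more than $N_\star$ scenarios.

\begin{remark}
For convex programs, the exact risk test can be replaced by any fixed randomized test of the solution, such as a Monte Carlo test.
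By~\eqref{eq:latent}, the probability of passing has the form $\Exp[c(W_N)]$ with $0\leq c\leq1$, which is all that the proof of regularity uses.
Theorem~\ref{thm:upper} then holds with this probability in place of the confidence throughout.
\end{remark}

\section{LOWER BOUNDS}\label{sec:lower}

A \emph{rule} chooses $N_t\in\calS$, possibly at random, from the past sample sizes and the exact values of the past risks.
This is the information used by the algorithm of~\cite{berger2025}.
The rule may know $\epsilon$, $\beta$, $\nu$, $T$ and the class, including $\theta$ or $d$.

\begin{definition}
A rule is \emph{economical} for a class if
\[
\Prob[N_t\leq2N_\star(t)+1/\epsilon]\geq\tfrac34
\]
for every $t\in(T/2,T]$ and every deterministic sequence of programs of the class with drift at most $\nu$.
\end{definition}

This is much weaker than the requirement of Problem~\ref{prob:main}.
The rules of Corollary~\ref{cor:rates} are economical when $\delta\leq\frac14$.

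\begin{theorem}\label{thm:lower}
For every $\beta\in(0,1)$ there are $c_0,\theta_0>0$ with the following property.
Consider a class of Table~\ref{tab:rates} with rate $\gamma$, and write $\theta=d$ in case (ii).
Assume that $\epsilon\leq\frac1{100}$, $\theta\geq\theta_0$ and $T\leq e^{\theta/200}$.
In case (iii), assume also that $\epsilon\leq\gamma$.
Then every economical rule has
\[
\Exp[D_T]\geq c_0\min\{1,\gamma\}\,T
\]
on some time-invariant program of the class.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
The drift term is paid even on a program that does not move, because the rule must keep checking whether a smaller size has become sufficient.
The bound $\nu$ is thus a necessary input: a rule that is economical under drift $\nu$ pays for $\nu$ whatever the actual drift.
Some condition like $\epsilon\leq\gamma$ is needed in case (iii).
When $\gamma\ll\epsilon$, singleton cells on all of $\N$ give a smaller rate in~\eqref{eq:upper}.

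\section{CONCLUSIONS}

The optimal sample size can be learned and tracked without fixed complexity.
For non-degenerate programs and for convex programs, the effective number of candidate sizes is about $\sqrt{\epsilon N_\star}$ and $\sqrt d$, respectively.
The resulting rates, and the slower rate for arbitrary programs, are optimal up to logarithms in the range of Theorem~\ref{thm:lower}.

Our constants are not optimized, and we have not tested the algorithm numerically.
For degenerate convex programs, we do not know the optimal rate when sizes below $d$ are allowed or when $\epsilon N_\star$ is much smaller than $d$.
The lower bounds do not cover rules that inspect the program or its solutions.

\section*{APPENDIX}

\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:beta}}\label{app:beta}

\subsubsection*{Outline of the proof}

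We construct a random pair $(X,W)$ in $\Xsf\times[0,1]$ with $V(X)\leq W$ almost surely and
\begin{equation}\label{eq:pair}
\Exp[f(X_N)]=\binom Nd\Exp\big[f(X)(1-W)^{N-d}\big]
\end{equation}
for all $N\geq d$ and all bounded measurable $f$.
This suffices.
Indeed, $f=1$ determines the moments of $1-W$ and shows that $W$ has density $dw^{d-1}$.
Since $\binom Nd dw^{d-1}(1-w)^{N-d}$ is the density of $W_N$, we can take for $Q$ the conditional law of $X$ given $W$.

\subsubsection*{Part 1: non-degenerate programs}

Give each scenario an independent uniform label in $[0,1]$.
For $N\geq d$, complete the support list to a set $B_N$ of $d$ indices, using the remaining scenarios with the smallest labels.
Among $g_1,\ldots,g_d$, let $u^*$ be the largest label of a scenario outside the support list of $g_{[d]}$, with $u^*=0$ if there is none.

By~\eqref{eq:consistent} and uniqueness of support lists, the following holds almost surely: $B_N=[d]$ if and only if each of $g_{d+1},\ldots,g_N$ is satisfied by $X_d$ and has a label larger than $u^*$.
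Given the first $d$ scenarios and labels, this event has probability $(1-W)^{N-d}$, where
\[
W=1-(1-V(X_d))(1-u^*)\geq V(X_d).
\]
On this event, $X_N=X_d$.
Summing over the $\binom Nd$ values of $B_N$ and using exchangeability gives~\eqref{eq:pair} with $X=X_d$.

\subsubsection*{Part 2: perturbation of a convex program}

For $\kappa,\rho>0$, replace the cost by $J(x)+\kappa\lVert x\rVert^2$, and the $i$th constraint by
\[
x\in Z_i\coloneqq\{x\in\R^d:\dist(x-\rho z_i,\Xsf_{g_i})\leq\rho\},
\]
where the $z_i$ are independent and uniform in the unit ball.
The convex set $Z_i$ contains $\Xsf_{g_i}$ and lies within distance $2\rho$ of it.
The perturbed program has a unique minimizer $X_N^{\kappa,\rho}$ in $\Xsf$.

This program is non-degenerate.
Suppose that $I\neq I'$ are support lists, and pick $i\in I\setminus I'$.
The solution lies on the boundary of $Z_i$, since otherwise convexity would allow us to remove $i$ from $I$.
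But the solution computed from $I'$ is independent of $(g_i,z_i)$, and the boundary of a convex set is Lebesgue-null.
For each of the finitely many triples $(I,I',i)$, this event therefore has probability zero.

The support list has at most $d$ elements.
Indeed, the sets $Z_i$ have a common point, but none in the convex set of points of $\Xsf$ that are strictly cheaper than $X_N^{\kappa,\rho}$.
By Helly's theorem, at most $d$ of them already exclude all these points.
Hence Part~1 applies to the perturbed program.

\subsubsection*{Part 3: passage to the limit}

Fix the scenarios.
As $\rho\to0$, every limit point of $X_N^{\kappa,\rho}$ satisfies the original constraints.
Since each $Z_i$ is a relaxation, this point minimizes the regularized cost under them.
So $X_N^{\kappa,\rho}$ converges to the unique such minimizer $X_N^{\kappa,0}$.
Next, $\lVert X_N^{\kappa,0}\rVert\leq\lVert X_N\rVert$, and every limit point of $X_N^{\kappa,0}$ as $\kappa\to0$ is optimal for $J$.
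So $X_N^{\kappa,0}\to X_N$.
A diagonal choice gives $(\kappa_n,\rho_n)\to0$ such that $X_N^{\kappa_n,\rho_n}\to X_N$ in probability for every $N$.

Let $(X^n,W^n)$ be the pair from Part~1 for the $n$th perturbed program.
By compactness of $\Xsf\times[0,1]$, a subsequence converges in law to a pair $(X,W)$.
Identity~\eqref{eq:pair} passes to the limit for continuous $f$.
It is an equality of finite measures, so it holds for all bounded measurable $f$.

Finally, for $\alpha>0$ let $V_\alpha(x)=\Prob[\dist(x,\Xsf_g)>\alpha]$.
This function is lower semicontinuous, so $\{(x,w):V_\alpha(x)\leq w\}$ is closed.
When $2\rho_n\leq\alpha$, the perturbed risk is at least $V_\alpha$, so this set contains $(X^n,W^n)$ almost surely.
It thus contains $(X,W)$ almost surely.
Letting $\alpha\downarrow0$ gives $V(X)\leq W$.\hfill\QED

\subsection{Proof of Theorem~\ref{thm:cells}}\label{app:cells}

\subsubsection*{Preliminaries}

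Consider a cell starting at $a$, and write $h=h(a)$.
It suffices to find a holomorphic function on $\{\lvert z-a\rvert<2h\}$ that is real on the real axis, is bounded by $22$, and equals $C$ on the cell.
By Parseval's identity, its Taylor coefficients in the variable $(z-a)/(2h)$ then have norm at most $22$.

\subsubsection*{Part 1: non-degenerate programs}

Let $m_k$ be the law of $V(X_k)$ restricted to the event that $[k]$ is the support list of $g_{[k]}$.
By~\eqref{eq:consistent}, $[k]$ is a support list of $g_{[N]}$ exactly when this event occurs and $X_k$ satisfies the other $N-k$ scenarios.
Uniqueness and exchangeability give, as in~\cite{campi2018},
\[
C(N)=\sum_{k=0}^N\binom Nk\int_{[0,\epsilon]}(1-v)^{N-k}\,m_k(\dd v).
\]
The entire function $F(z)=e^{-z}\sum_NC(N)z^N/N!$ is thus
\[
F(z)=\sum_{k\geq0}\frac{z^k}{k!}\int_{[0,\epsilon]}e^{-zv}\,m_k(\dd v).
\]
Let $\psi(z)=\lvert z\rvert-\mathrm{Re}\,z$.
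For $v\leq\epsilon$ we have $\lvert e^{-zv}\rvert\leq e^{-\lvert z\rvert v}e^{\epsilon\psi(z)}$, whence
\begin{equation}\label{eq:growth}
\lvert F(z)\rvert\leq F(\lvert z\rvert)\,e^{\epsilon\psi(z)}\leq e^{\epsilon\psi(z)}.
\end{equation}

We now bound the forward differences, defined by $\nabla C(N)=C(N+1)-C(N)$.
They satisfy
\begin{equation}\label{eq:diff}
e^zF^{(r)}(z)=\sum_N\nabla^rC(N)\,z^N/N!.
\end{equation}
Let $\rho=6h$, and suppose first that $a\geq1$.
Take $\lvert z\rvert=a$ and $\lvert z'-z\rvert=\rho$.
Choose square roots with $\lvert\sqrt{z'}+\sqrt z\rvert\geq\sqrt a$, so that $\lvert\sqrt{z'}-\sqrt z\rvert\leq\rho/\sqrt a$.
Since $\psi(z)=2(\mathrm{Im}\sqrt z)^2$ and $(p+q)^2\leq\frac32p^2+3q^2$,
\[
\psi(z')\leq\tfrac32\psi(z)+6\rho^2/a.
\]
We have $\epsilon\leq\frac12$ and $6\epsilon\rho^2/a=216/225<1$.
Cauchy's estimate and~\eqref{eq:growth} therefore yield
\[
\lvert e^zF^{(r)}(z)\rvert\leq r!\,\rho^{-r}\,e^{a+1-\psi(z)/4}.
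\]
For $z=ae^{i\phi}$ with $\lvert\phi\rvert\leq\pi$, we have $\psi(z)\geq2a\phi^2/\pi^2$.
The mean of $e^{-\psi/4}$ on this circle is thus at most $\sqrt{\pi/(2a)}$.
Extract the coefficient of $z^a$ in~\eqref{eq:diff} by Cauchy's formula.
Using $a!\leq e\sqrt a\,(a/e)^a$ and $e\sqrt{\pi/2}<4$, we get
\begin{equation}\label{eq:newton}
\lvert\nabla^rC(a)\rvert\leq4e\,r!\,(6h)^{-r}\qquad\forall\,r\in\N.
\end{equation}
For $a=0$, we have $\nabla^rC(0)=F^{(r)}(0)$, and~\eqref{eq:growth} gives $\lvert F\rvert\leq e^{2\epsilon\rho}\leq e$ on $\lvert z\rvert=\rho$.
So~\eqref{eq:newton} holds in this case too.

The Newton polynomial $\sum_{0\leq r\leq h}\binom{z-a}r\nabla^rC(a)$ equals $C$ on the cell.
For $\lvert z-a\rvert<2h$ and $r\leq h$, we have $\lvert\binom{z-a}r\rvert\leq(3h)^r/r!$.
The polynomial is therefore bounded there by $8e<22$.

Let $a_1<a_2<\cdots$ be the starting points of the cells, and $s_j=\sqrt{\epsilon a_j}$.
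Then $s_2>\frac14$, and $s_{j+1}^2>s_j^2+s_j/15$ for $j\geq2$.
This implies $s_{j+1}\geq s_j+\frac1{32}$.
Hence $s_j\geq j/32$ for $j\geq2$, which gives the bound on $K(n)$.

\subsubsection*{Part 2: convex programs}

Let $c(w)=Q(w,\{V\leq\epsilon\})$.
By Theorem~\ref{thm:beta}, $C$ agrees on $\N_{\geq d}$ with
\[
\hat C(z)=\frac{\prod_{i=0}^{d-1}(z-i)}{(d-1)!}\int_0^1c(w)\,w^{d-1}(1-w)^{z-d}\,\dd w,
\]
which is holomorphic for $\mathrm{Re}\,z>d-1$.
Let $x$ and $y$ be the real and imaginary parts of $z$.
Comparison with the $\BetaLaw(d,x-d+1)$ density gives
\[
\lvert\hat C(z)\rvert\leq\prod_{i=0}^{d-1}\frac{\lvert z-i\rvert}{x-i}
\leq\exp\Big(\frac{y^2}2\sum_{i=0}^{d-1}\frac1{(x-i)^2}\Big).
\]
If $\lvert z-a\rvert<2h$, then $x-d+1>m/2$, because $2h\leq m/2$.
The last sum is then at most $\min\{4d/m^2,6/m\}\leq6/(4h)^2$.
So $\lvert\hat C(z)\rvert\leq e^{3/4}$, and $C$ is regular.

From one cell to the next, $m$ grows by more than $h$.
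Hence $\sqrt m$ grows by at least $\frac19$, and $\log m$ by at least $1/(5\sqrt d)$.
There are thus at most $9\sqrt d$ cells with $m\leq d$, and at most $1+5\sqrt d\log(n/d)$ with $d<m\leq n$.
Finally, Theorem~\ref{thm:beta} and Markov's inequality give $1-C(N)\leq d/(\epsilon(N+1))$, so that $N_\star\leq d/(\epsilon(1-\beta))$.\hfill\QED

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsubsection*{Preliminaries}

We use the following self-normalized bound.

\begin{lemma}[{\cite[Theorem~1]{abbasi2011}}]\label{lem:self}
Let $\zeta_s\in[-1,1]$ be martingale differences and let $v_s\in\ell^2$ be predictable.
Put $G_t=I+\sum_{s\leq t}v_sv_s^\top$.
With probability at least $1-\delta'$, for all $t$,
\[
\textstyle\big\lVert\sum_{s\leq t}\zeta_sv_s\big\rVert_{G_t^{-1}}^2\leq\log\det G_t+2\log(1/\delta').
\]
\end{lemma}

The cited result is stated in finite dimension.
Both sides are continuous functions of the Gram matrix of the $v_s$.
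A violation in $\ell^2$ is therefore a violation for all sufficiently long truncations, and Fatou's lemma gives the version above.

For a matrix $G$ built from $1\leq n\leq t$ vectors $\varphi_s$, Hadamard's inequality gives
\begin{equation}\label{eq:logdet}
\log\det G\leq\sum_{i\geq0}\log(1+n4^{-i})\leq3\Lambda_t^2.
\end{equation}
Indeed, the first $\lceil\log_4n\rceil\leq\Lambda_t$ terms are each at most $\Lambda_t$, the others sum to at most $\frac43$, and $\Lambda_t>1$.

\subsubsection*{Part 1: the upper bounds are valid}

Let $\zeta_s=Y_s-C_s(N_s)$.
For each $s_0\geq1$, apply Lemma~\ref{lem:self} with $\delta'=\delta/(s_0(s_0+1))$.
Take $v_s=\varphi_s$ if $s\geq s_0$ and $N_s$ is in the cell of $N_{s_0}$, and $v_s=0$ otherwise.
Every nonempty data set $\calD$ arises in this way, with $s_0=\min\calD$.
Hence, with probability at least $1-\delta$, for all steps $t$ and all cells,
\[
\textstyle\big\lVert\sum_{s\in\calD}\zeta_s\varphi_s\big\rVert_{G^{-1}}^2\leq3\Lambda_t^2+4\Lambda_t\leq9\Lambda_t^2.
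\]
We work on this event.

Let $c$ represent $C_\tau$ on the cell, as in Definition~\ref{def:cells}.
Then $Y_s=\langle c,\varphi_s\rangle+\zeta_s+e_s$ with $\lvert e_s\rvert\leq\nu(t-\tau)$, and
\[
\textstyle G^{-1}\sum_{\calD}Y_s\varphi_s-c=G^{-1}\big(-c+\sum_{\calD}(\zeta_s+e_s)\varphi_s\big).
\]
Moreover, $\lVert c\rVert_{G^{-1}}\leq22$ and $\lVert\sum_{\calD}e_s\varphi_s\rVert_{G^{-1}}^2\leq\sum_{\calD}e_s^2$.
The Cauchy--Schwarz inequality and $\lvert C_t-C_\tau\rvert\leq\nu(t-\tau)$ give $\lvert\mu_t-C_t\rvert\leq b_t$.
By induction, $U_t\geq C_t$.
It follows that $N_t\leq N_\star(t)$.
Since $\beta\leq\mu_t(N_t)+b_t(N_t)$, we also have
\[
\beta-C_t(N_t)\leq2b_t(N_t).
\]

\subsubsection*{Part 2: the sum of the radii}

Consider an epoch, truncated at $T$, that lasts $L$ steps and visits $k\leq K$ cells.
Suppose that one of these cells is visited $n$ times.
Each visit multiplies its $\det G$ by $1+\sigma_t(N_t)^2$, and $\sigma_t^2\leq\frac43$.
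Since $x\leq2\log(1+x)$ on $[0,\frac43]$, bound~\eqref{eq:logdet} gives $\sum\sigma_t(N_t)^2\leq6\Lambda_T^2$ over these visits.
Hence $\sum\sigma_t(N_t)\leq3\Lambda_T\sqrt n$.
Summing over the cells,
\[
\sum_{t\in\text{epoch}}b_t(N_t)\leq75\Lambda_T^2\sqrt{kL}+4\Lambda_T\,\nu(L-1)L.
\]
The epoch did not end earlier, so $\nu^2(L-1)^3<k$, and thus $\nu(L-1)\leq(K\nu)^{1/3}$.
Every epoch except possibly the last has $\nu^2L^3\geq k$, and thus $\sqrt{kL}\leq(K\nu)^{1/3}L$.
For the last one, $\sqrt{kL}\leq\sqrt{KT}$.
Summing over the epochs proves~\eqref{eq:upper}.

\subsubsection*{Conclusion}

If $\nu=0$, then $U_t$ is nonincreasing in $t$.
So $N_t$ is nondecreasing, and it is eventually equal to some $N_\infty\leq N_\star$.
Since $D_T=o(T)$, we have $C(N_\infty)\geq\beta$, and hence $N_\infty=N_\star$.\hfill\QED

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection*{Outline of the proof}

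We build a base program whose confidence stays just below $\beta$ over a long range of sizes.
We also build $K$ variants, each of which reaches $\beta$ in a different window.
A rule that cannot exclude all the variants must keep using small sizes on the base program.

\subsubsection*{Preliminaries}

Constants depend only on $\beta$.
Put
\begin{gather*}
\bar\gamma=\min\{1,\gamma\},\qquad\Delta=c_2\bar\gamma,\\
q=\beta-2\Delta,\qquad\omega=4e^{-\theta/72},
\end{gather*}
where $0<c_2\leq\beta(1-\beta)/12$ will be chosen small.
We have $\bar\gamma\geq T^{-1/2}$ and $T\leq e^{\theta/200}$.
Hence $\omega\leq\min\{\Delta,T^{-2}/2\}$ once $\theta_0$ is large enough.

In each class, we construct a number $n\geq1/\epsilon$ and programs $\Pi_{j,\lambda}$, for $j\in[K]$ and $\lambda\in[0,8\Delta]$.
All the $\Pi_{j,0}$ equal one base program $\Pi_0$.
The curves $C_{j,\lambda}$ and $C_0$ have the following properties.
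\begin{itemize}
\item[(a)] $C_0(N)\leq\beta-\Delta$ for all $N\leq3n$.
\item[(b)] $C_{j,8\Delta}(n_j)\geq\beta$ for some $n_j\in\calS$ with $n_j\leq n$.
\item[(c)] $\lvert C_{j,\lambda}-C_{j,\lambda'}\rvert\leq\lvert\lambda-\lambda'\rvert+\omega$.
\item[(d)] For all $N$ and $\lambda$, the divergences $\KL(\Pi_0\,\|\,\Pi_{j,\lambda})$ between the laws of $V(X_N)$ sum over $j$ to at most $\kappa\Delta^2$, where $\kappa=324/(\beta(1-\beta))$.
\item[(e)] $\max\{\sqrt{K/T},(K\nu)^{1/3}\}\geq c_1\bar\gamma$, where $c_1>0$ does not depend on $c_2$.
\end{itemize}
For (d), we use that the divergence between Bernoulli laws with parameters $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$.
This is at most $\kappa\Delta^2$ when $p,p'\in[\beta-3\Delta,\beta+6\Delta]$.

\subsubsection*{Part 1: the testing argument}

Fix $t\in(T/2,T]$.
The $j$th alternative uses $\Pi_{j,\lambda_s}$ at step $s$.
Let $L$ be the number of steps $s<t$ with $\lambda_s>0$.

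If $\sqrt{K/T}\geq(K\nu)^{1/3}$, take $\lambda_s=8\Delta$ for all $s$.
There is no drift and $L\leq T$, so $\Delta^2L/K\leq(c_2/c_1)^2$ by (e).

Otherwise, $\nu>T^{-2}\geq2\omega$.
Take $\lambda_s=(8\Delta-\nu(t-s)_+/2)_+$.
By (c), the drift is at most $\nu$.
Also $L\leq16\Delta/\nu$, so $\Delta^2L/K\leq16(c_2/c_1)^3$ by (e).

Choose $c_2$ such that $\kappa\Delta^2L/K\leq\frac18$ in both cases.
Compare the law of the observations before step $t$ under the constant sequence $\Pi_0$ with their law under each alternative.
By the chain rule and (d), the divergence is at most $\frac18$ for some $j$.
By Pinsker's inequality, the two laws of $N_t$ are then within $\frac14$ in total variation.

Under that alternative, $N_\star(t)\leq n$ by (b), so an economical rule has $N_t\leq3n$ with probability at least $\frac34$.
Under $\Pi_0$, this probability is at least $\frac12$.
Summing over $t$ and using (a) gives $\Exp[D_T]\geq\Delta T/4$ on $\Pi_0$.

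\subsubsection*{Part 2: a common model for cases (i) and (ii)}

Let $m=\lfloor(\theta-1)/2\rfloor\geq\theta/3$ and $n=m/(12\epsilon)$.
Choose integers $n_1,\ldots,n_K$ in $[n/2,n]$ at spacing $\lceil5\sqrt m/\epsilon\rceil$, with $K$ at least a constant times $\sqrt\theta$.
This gives (e).
Since $\epsilon\leq\frac1{100}$, we have $n_j\geq\theta$, so $n_j\in\calS$ in both cases.
The closed intervals $E_j$ of center $\epsilon n_j/m$ and radius $2/\sqrt m$ are disjoint.
Write $c_{j,\lambda}=q+\lambda\oneb_{E_j}$.

In both constructions there are variables $(M,M',R)$, whose joint law does not depend on $(j,\lambda)$, and a number $r_0\in(0,1)$, with the following properties.
\begin{itemize}
\item $M\sim\mathrm{Bin}(N,\epsilon)$, and $M'$ has the same law or is zero.
\item Given $M$, the variable $R\in[0,1]$ has mean $\min\{M/m,1\}$ and variance at most $1/(2m)$.
If $M\geq1$, then $R<r_0$ with conditional probability at most $e^{-m}$.
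\item Let $F=\{M<m,\,M'<m,\,R\geq r_0\}$.
On $F$, given $(M,M',R)$, the risk equals $\epsilon$ with probability $c_{j,\lambda}(R)$, and equals a fixed larger value otherwise.
\item Off $F$, the risk is a function of $(M,M')$ that does not depend on $(j,\lambda)$.
It is at most $\epsilon$ exactly when $\max\{M,M'\}\geq m$.
\end{itemize}

These properties imply (a)--(d).
For $N\leq3n$, we have $\Prob[M\geq m]\leq(e\epsilon N/m)^m\leq(e/4)^m$.
So $C_0(N)\leq q+\omega$, which gives (a).
At $N=n_j$,
\[
\Prob[F^c]\leq2(e/4)^m+e^{-m/24}+e^{-m}\leq\omega.
\]
Also $\Exp[(R-\epsilon n_j/m)^2]\leq1/m$, so $\Prob[R\in E_j]\geq\frac34$.
Hence
\[
C_{j,8\Delta}(n_j)\geq q-\omega+8\Delta(\tfrac34-\omega)\geq\beta,
\]
which is (b).
Property (c) follows from $C_{j,\lambda}=C_0+\lambda\Prob[F,\,R\in E_j]$.
Revealing $(M,M',R)$ can only increase the divergence, so the $j$th term in (d) is at most $\kappa\Delta^2\,\Prob[R\in E_j]$.
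The $E_j$ are disjoint, which gives (d).

For case (i), use Example~\ref{exa:window} with $c(k)=c_{j,\lambda}(k/m)$ for $1\leq k<m$ and $c(k)=1$ for $k\geq m$.
The listed properties hold with $M'=0$, $R=\min\{M/m,1\}$ and $r_0=1/m$.
At $N=\lceil2m/\epsilon\rceil$, Chernoff's bound gives $\Prob[M<m]\leq e^{-m/4}\leq1-\beta$.
So $\epsilon N_\star\leq2m+1\leq\theta$, and these programs belong to the class.

\subsubsection*{Part 3: the convex construction}

The variables are $(y,y',r)\in\R^m\times\R^m\times\R$.
If $d=2m+2$, add one variable fixed at zero.
With a standard Gaussian vector $z\in\R^m$ and the first basis vector $e_1$, a scenario imposes
\begin{align*}
\langle z,y-e_1\rangle&=0\quad\text{with probability }\epsilon,\\
\langle z,y'\rangle&=0\quad\text{with probability }\epsilon,
\end{align*}
and nothing otherwise.
Let $M$ and $M'$ count the two types.

Let $Z$ be the set of $y\in\R^m$ such that $y_1\geq r_0$ and
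\[
(y_2,y_3)=\rho\,(\cos2\pi\alpha,\sin2\pi\alpha)
\]
for some $\rho\geq0$ and $0\leq\alpha\leq c_{j,\lambda}(y_1)$.
It is closed, because $c_{j,\lambda}$ is upper semicontinuous.
Like every closed set, it is the zero set of a smooth function $f$.
For $\Gamma$ large enough,
\[
H(y,y')=\Gamma(1+\lVert y\rVert^2)+\lVert y'\rVert^2-f(y)\,y'_1
\]
is positive and has a positive definite Hessian on the product of the two unit balls.
The domain is defined by $\lVert y\rVert\leq1$, $\lVert y'\rVert\leq1$ and $H(y,y')\leq r\leq\max H$, with the maximum taken over that product.
The cost is $\lVert y\rVert^2$.
This program is convex, and $y=e_1$, $y'=0$ is always feasible.

The optimal $y$ is the projection of $e_1$ on the span of the $M$ vectors of the first type.
Let $R=y_1=\lVert y\rVert^2$.
Then $R=0$ if $M=0$, and $y=e_1\in Z$ if $M\geq m$.
For $1\leq M<m$, we have $y\neq e_1$ and $R\sim\BetaLaw(\frac M2,\frac{m-M}2)$, which has the required mean and variance.
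Choose $r_0$ so that each of these finitely many laws gives mass at most $e^{-m}$ to $[0,r_0)$.
In this range of $M$, rotational symmetry about $e_1$ makes the angle of $(y_2,y_3)$ uniform given $(M,M',R)$.
On $F$, we therefore have $y\in Z$ with conditional probability $c_{j,\lambda}(R)$.

The tie-break then minimizes the strictly convex function $\lVert y'\rVert^2+H(y,y')^2$ over the unit ball of the subspace cut out by the $M'$ other constraints.
Its gradient at $y'=0$ is $-2H(y,0)f(y)e_1$.
So $y'=0$ if and only if $f(y)=0$ or $e_1$ is orthogonal to that subspace.
Almost surely, the latter happens exactly when $M'\geq m$.
The risk is therefore
\[
\epsilon\,\oneb[M<m]+\epsilon\,\oneb[M'<m,\ y\notin Z],
\]
and all the properties listed in Part~2 hold.

\subsubsection*{Part 4: case (iii)}

Let $n=\theta/(4\epsilon)$.
A scenario consists of a uniform label in $[0,1]$ and an infinite sequence of independent $\mathrm{Bernoulli}(\epsilon)$ bits.
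There are two kinds of decisions.
A positive integer $i$ is violated when the $i$th bit is one, so it has risk $\epsilon$.
A set of at most $3n$ labels is violated when the label of the scenario is not in it, so it has risk $1$.

Given nondecreasing integers $\ell_k\geq0$ for $k\leq3n$, order the decisions as follows.
Smaller integers and smaller sets come first, and $i$ precedes the sets of size $k$ if and only if $i\leq\ell_k$.
For $N>3n$, the solution is an integer, so $C(N)=1$ and $\epsilon N_\star\leq\theta$.
For $N\leq3n$, the best feasible set consists of the $N$ sampled labels.
The solution is then an integer exactly when one of $1,\ldots,\ell_N$ is feasible.
For $1\leq N\leq3n$, this gives
\[
C(N)=1-e^{-\ell_N\eta_N},\quad\eta_N=-\log\big(1-(1-\epsilon)^N\big).
\]

Let $h=\lceil32\bar\gamma/(\epsilon\beta(1-\beta))\rceil$, and choose integers $n_1,\ldots,n_K$ in $[n/2,n]$ at spacing $2h$.
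Since $\epsilon\leq\bar\gamma$, we can take $K$ at least a constant times $\theta/\bar\gamma$.
Either $\theta/T\geq(\gamma/2)^3$ or $\theta\nu\geq(\gamma/2)^4$, so (e) holds.

For $\Pi_{j,\lambda}$, set $\ell_N=0$ if $N<n/2$.
For $n/2\leq N\leq3n$, set
\begin{gather*}
p_N=q+\lambda\,\big(1-\lvert N-n_j\rvert/h\big)_+,\\
H_N=-\log(1-p_N),\qquad\ell_N=\lfloor H_N/\eta_N\rfloor.
\end{gather*}
We check that $\ell_N$ is nondecreasing.
Since $\beta/2\leq p_N\leq(1+\beta)/2$,
\[
H_N-H_{N+1}\leq\frac{16\Delta}{(1-\beta)h}\leq\frac{\epsilon\beta}2\leq\epsilon H_N.
\]
Also $\eta_{N+1}\leq(1-\epsilon)\eta_N$, by convexity of $x\mapsto-\log(1-x)$.
Hence $H_N/\eta_N$ is nondecreasing.

Increasing $\ell_N$ by one changes $C(N)$ by at most $(1-\epsilon)^N$.
For $n/2\leq N\leq3n$, we thus have
\[
0\leq p_N-C_{j,\lambda}(N)\leq e^{-\theta/8}\leq\omega.
\]
Outside this range, the laws of the risk do not depend on $(j,\lambda)$, and $C_0=0$ below it.
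This gives (a), (b) and (c).
At each $N$, at most one $j$ has a law different from that of $\Pi_0$.
The two laws are then Bernoulli with parameters in $[\beta-3\Delta,\beta+6\Delta]$, which gives (d).\hfill\QED

\end{document}
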